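# Ill-Structured Preconditioners in Adaptive Optimization: An Exact Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The meta-algorithm AdaReg preconditions each step by the matrix in a cone $\mathcal H$ that best fits the past gradients. Its unified analysis needs these matrices to increase. This holds for well-structured cones and fails for Kronecker products and for tridiagonal matrices. We ask whether the failure harms the algorithm or only the proof. We show that the worst-case regret of AdaReg is determined exactly, at every learning rate, by one number $V(\mathcal H)$, the variation constant of the cone. The two known counterexamples then behave very differently. A Kronecker product of two well-structured sets has $V\le 8/3$ in every dimension $d$, and this constant is sharp. Tridiagonal matrices have $V\ge d/16$. Three Kronecker factors are critical, with worst-case variation $\Theta(\log d/\log\log d)$, and four or more give polynomial variation. Finally, there is a convex cone of $5\times5$ diagonal matrices on which AdaReg has linear regret.

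## 1 Introduction

AdaReg (Gupta et al., 2017) turns a set $\mathcal H$ of positive semidefinite matrices into an adaptive optimizer. Xie et al. (2025a) analyzed it for all *well-structured* sets, which are the positive parts of unital matrix algebras. Their theorem covers AdaGrad-Norm, diagonal and full-matrix AdaGrad, and one-sided Shampoo. It rests on the fact that for these sets the fitted preconditioner can only grow as gradients accumulate.

They also gave two *ill-structured* sets for which the preconditioner can shrink: Kronecker products $A\otimes B$, and tridiagonal matrices. The first has practical relevance. Fitting it is the whitening problem that PSGD-Kron (Li, 2019) and SQ-Shampoo (Liu et al., 2026) solve approximately.

These examples show that one step of a proof breaks, but they leave open how AdaReg performs. We show that its performance depends on how much the preconditioner can oscillate in total, and we estimate this quantity for both examples.

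| Preconditioner set | Variation constant $V(\mathcal H)$ | Result |
|---|---|---|
| Well-structured | at most $1$ | Xie et al. (2025a) |
| Product of 2 well-structured sets | at most $8/3$, sharp | Theorem 4.1 |
| Product of 3 well-structured sets | $\Theta(\log d/\log\log d)$ at worst | Theorem 4.3 |
| Product of $k\ge4$ well-structured sets, $k$ fixed | $d^{\Theta(1)}$ at worst | Theorem 4.3 |
| Tridiagonal | between $d/16$ and $3d^{7/4}$ | Theorem 5.1 |
| A convex cone with $d=5$ | $\infty$, with linear regret | Theorem 5.2 |

*Table 1. With the best learning rate, the worst-case regret of AdaReg is exactly $\sqrt{2V(\mathcal H)}$ times the domain radius times the adaptive gradient norm (Theorem 3.3).*

### 1.1 Main contributions

- We give an exact worst-case regret formula for AdaReg on every regular cone (Theorem 3.3). Regular cones include all closed convex cones containing $I$ and all Kronecker products of well-structured sets.
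- We show that the regret bound and the smooth stochastic rate of Xie et al. hold for two-factor Kronecker cones, up to absolute constants (Theorem 4.1 and Corollary 4.2). To our knowledge, these are the first such guarantees for AdaReg on this nonconvex, nonmonotone set.
- We show that the dimension-free guarantee ends at three factors, and we find the tight rate there (Theorem 4.3).
- We show that convexity offers no protection. Enlarging the diagonal cone to the tridiagonal one can multiply the actual regret by $\Omega(\sqrt d)$, and another convex cone gives linear regret (Section 5).

### 1.2 Notations

We write $\mathcal S^d_+$ and $\mathcal S^d_{++}$ for the positive semidefinite and positive definite matrices, and $\mathcal D^d_+$ for the nonnegative diagonal ones. Let $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$ and $\|x\|_H^2=x^\top Hx$. Scalar functions, such as $a_+=\max(a,0)$, act on symmetric matrices through their eigenvalues.

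Throughout, $\mathcal H\subseteq\mathcal S_+^d$ is a closed cone containing $I$. It need not be convex. For a vector $x$ and a symmetric matrix $\Delta$, put
$$\|x\|_{\mathcal H}=\max_{H\in\mathcal H,\ \operatorname{Tr}H\le1}\|x\|_H,\qquad \rho(\Delta)=\max_{\|x\|_{\mathcal H}\le1}x^\top\Delta x .$$
The function $\rho$ is nonnegative, sublinear and monotone, and $\rho(H)\le\operatorname{Tr}H$ for $H\in\mathcal H$.

## 2 Background: Adaptive Regularization without Monotonicity

For $M\succ0$, let
$$P(M)=\arg\min_{H\in\mathcal H,\ H\succ0}f_M(H),\qquad f_M(H)=\langle M,H^{-1}\rangle+\operatorname{Tr}H .$$
Given a closed convex domain $\mathcal X$, convex losses $L_t$ and parameters $\eta,\epsilon>0$, AdaReg starts from $M_0=\epsilon I$ and iterates
$$g_t=\nabla L_t(x_t),\quad M_t=M_{t-1}+g_tg_t^\top,\quad P_t=P(M_t),\quad x_{t+1}=\Pi^{P_t}_{\mathcal X}\big(x_t-\eta P_t^{-1}g_t\big).$$
Here $\Pi^{P_t}_{\mathcal X}$ is the projection in the norm $\|\cdot\|_{P_t}$. The regret against $x^*\in\mathcal X$ is $\mathrm{Reg}_T=\sum_{t\le T}(L_t(x_t)-L_t(x^*))$.

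The size of the gradients is measured by
$$\Phi(M)=\inf_{H\in\mathcal H,\ H\succ0,\ \operatorname{Tr}H\le1}\sqrt{\langle M,H^{-1}\rangle}\qquad(M\succeq0).$$
The adaptive gradient norm of Xie et al. is $\Phi(\sum_tg_tg_t^\top)$. For convex cones, $\Phi(M_T)$ exceeds it by at most $d\sqrt\epsilon$.

A set is *well-structured* if it equals $\mathcal K\cap\mathcal S^d_+$ for a matrix algebra $\mathcal K$ containing $I$.

**Theorem 2.1** (Xie et al., 2025a, Proposition 3.2 and the proof of Theorem 3.4). *If $\mathcal H$ is well-structured, then $P(M')-P(M)\in\mathcal H$ whenever $0\prec M\preceq M'$. Moreover, with $D=\max_t\|x_t-x^*\|_{\mathcal H}$,*
$$\mathrm{Reg}_T\le\Big(\frac{D^2}{2\eta}+\eta\Big)\Phi(M_T).$$

They show that even $P(M)\preceq P(M')$ fails for $\{A\otimes B:A,B\succeq0\}$, and they give numerical evidence that it fails for tridiagonal matrices. This raises two questions.

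**Question 1.** Which property of $\mathcal H$ is both necessary and sufficient for AdaReg to satisfy a bound of this form?

**Question 2.** Do the two ill-structured examples have that property?

## 3 Exact Analysis for Regular Preconditioner Sets

### 3.1 The variation constant

**Definition 3.1** (Regular sets). The cone $\mathcal H$ is *regular* if the minimizer $P(M)$ is unique and locally Lipschitz on $\mathcal S^d_{++}$.

Convex cones are regular (Appendix A.1), and so are the product cones of Section 4 (Lemma B.1).

**Definition 3.2** (Variation constant). For a regular cone, let
$$V(\mathcal H)=\sup\ \frac1{\Phi(M^J)}\sum_{j=1}^J\rho\big(P(M^j)-P(M^{j-1})\big),$$
where the supremum is over all finite chains $0\prec M^0\preceq\dots\preceq M^J$.

For a well-structured set, each term is at most an increment of $\operatorname{Tr}P=\Phi$. The sum then telescopes, and $V\le1$.

### 3.2 The exact regret of AdaReg

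The following theorem answers Question 1.

**Theorem 3.3.** *Let $\mathcal H$ be regular, and let $\eta,\epsilon,D>0$.*

*(a) If $\|x_t-x^*\|_{\mathcal H}\le D$ for all $t\le T$, then*
$$\mathrm{Reg}_T\le\Big(\frac{V(\mathcal H)D^2}{2\eta}+\eta\Big)\Phi(M_T).$$

*(b) Let $\mathcal X=\{x:\|x\|_{\mathcal H}\le D\}$ and $x_1=x^*=0$. Over all $T$ and all sequences of linear losses with $\|g_t\|_2\le1$,*
$$\sup\frac{\mathrm{Reg}_T}{\Phi(M_T)}=\frac{V(\mathcal H)D^2}{2\eta}+\eta .$$

The best learning rate therefore gives the ratio $\sqrt{2V(\mathcal H)}\,D$.

Part (a) is the usual mirror descent argument. Part (b) holds because the loss sequence can steer $x_t$ and $M_t$ separately. Many tiny equal gradients move $x_t$ and barely change $M_t$. Gradients of alternating sign change $M_t$ and barely move $x_t$.

We estimate $V$ through the derivative $P'$.

**Lemma 3.4.** *Suppose $P$ is continuously differentiable.*

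*(a) If $M\succ0$, $N_j\succeq0$ and $\sum_jN_j\preceq M$, then*
$$V(\mathcal H)\ge\frac2{\Phi(M)}\sum_j\rho\big(P'(M)[N_j]\big).$$

*(b) Join the points of a chain by line segments to form a path $M(\tau)$, and put $H(\tau)=P(M(\tau))$. Then the sum in Definition 3.2 is at most $\int\rho(\dot H)\,d\tau$.*

Both results are proved in Appendix A.

## 4 Sharp Analysis for Kronecker Products

Given well-structured sets $\mathcal H_i\subseteq\mathcal S_+^{n_i}$, their *product* is
$$\mathcal H=\{A_1\otimes\dots\otimes A_k:A_i\in\mathcal H_i\},\qquad d=n_1\cdots n_k .$$
Each factor may be full, diagonal, block-diagonal, and so on. We write $\mathcal D_{n,k}$ for the product of $k$ copies of $\mathcal D_+^n$.

### 4.1 Two factors

**Theorem 4.1.** *Every product of two well-structured sets has $V(\mathcal H)\le8/3$. Hence, with $D=\max_t\|x_t-x^*\|_{\mathcal H}$,*
$$\mathrm{Reg}_T\le\Big(\frac{4D^2}{3\eta}+\eta\Big)\Phi(M_T).$$
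*The constant is sharp, since $V(\mathcal D_{n,2})\to8/3$ as $n\to\infty$.*

With two full factors, $\mathcal H$ is the first counterexample of Xie et al., and $\|\cdot\|_{\mathcal H}$ is the operator norm. After tuning $\eta$, their bound holds for this set up to a factor $\sqrt{8/3}<1.64$. Their stochastic rate also carries over.

**Corollary 4.2.** *Let $\mathcal H$ be a product of two well-structured sets, and let $R=\sup_{x\in\mathcal X}\|x\|_{\mathcal H}<\infty$. Let the $L_t$ be independent convex losses with mean $L$, whose gradients are unbiased with covariance at most $\Sigma$. Suppose $\nabla^2L\preceq H^*$ on $\mathbb R^d$ for a positive definite $H^*\in\mathcal H$, and that $L$ has a global minimizer $x^*\in\mathcal X$. With $\eta=4R/\sqrt3$, the average iterate $\bar x$ satisfies*
$$\mathbb E[L(\bar x)-L(x^*)]\le\frac{384R^2\operatorname{Tr}H^*}{T}+\frac{14R\,\Phi(\Sigma)}{\sqrt T}+\frac{14Rd\sqrt\epsilon}{T}.$$

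### 4.2 Three or more factors

**Theorem 4.3.** *Let $\mathcal H$ be a product of $k$ well-structured sets.*

*(a) If $k=3$, then $V(\mathcal H)=O(\log d/\log\log d)$. Conversely, $V(\mathcal D_{n,3})=\Omega(\log n/\log\log n)$.*

*(b) For every $k$, $V(\mathcal H)\le2k^3(k+1)d^2$. Conversely, for each $k\ge4$ there is $c_k>0$ such that $V(\mathcal D_{n,k})\ge n^{c_k}$ for all large $n$.*

The threshold has a simple explanation. When one factor gains trace, each of the other $k-1$ factors responds by giving up half as much. These responses provoke further responses, and successive generations have ratio $(k-1)/2$. For $k=2$ they are summable. For $k=3$ they stay level until cancellation sets in, and for $k\ge4$ they grow.

The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

## 5 Lower Bounds for Convex Preconditioner Sets

The second counterexample of Xie et al. does harm the algorithm.

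**Theorem 5.1.** *For $d\ge2$, the cone $\mathcal T_d$ of positive semidefinite tridiagonal matrices satisfies*
$$d/16\le V(\mathcal T_d)\le3d^{7/4}.$$

This separates two algorithms on the same losses. Every $H\in\mathcal T_d$ satisfies
$$H\preceq2\operatorname{diag}(H),\tag{1}$$
because $2\operatorname{diag}(H)-H$ is $H$ conjugated by a diagonal matrix of alternating signs. Hence $\Phi_{\mathcal D^d_+}\le\sqrt2\,\Phi_{\mathcal T_d}$. Also $\|x\|_\infty\le\|x\|_{\mathcal T_d}$.

On the ball $\{\|x\|_{\mathcal T_d}\le D\}$, diagonal AdaGrad with $\eta=\sqrt2D$ therefore has regret at most $4D\,\Phi_{\mathcal T_d}(M_T)$ against every comparator. For tridiagonal AdaReg, Theorem 3.3(b) shows that the constant $4$ must be replaced by at least $\sqrt{d/8}$, whatever the learning rate.

Other convex cones are worse still.

**Theorem 5.2.** *Consider the convex cone*
$$\mathcal H=\{\operatorname{diag}(s,\ s+u,\ s+y,\ s+z,\ s-z)\succeq0:\ y,z\ge0,\ yz\ge u^2\}$$
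*and the domain $\mathcal X=\{\xi(e_1+e_4):|\xi|\le1\}$, with $x_1=x^*=0$. For every $\eta,\epsilon>0$ there is a sequence of linear losses with $\|g_t\|_\infty\le2$ on which $\liminf_T\mathrm{Reg}_T/T>0$.*

Both theorems are proved in Appendix D.

## 6 Related Work

**Structured adaptive methods.** AdaReg and its be-the-leader analysis are due to Gupta et al. (2017). The norm $\|\cdot\|_{\mathcal H}$ and the telescoping argument behind Theorem 3.3(a) are due to Xie et al. (2025a). An et al. (2025) analyzed one-sided Shampoo concurrently. Later work added acceleration, nonconvex rates and projection-free updates (Kovalev, 2025, 2026; Xie et al., 2025b; Jiang et al., 2026). Those results concern structures for which monotonicity is available.

**Nonmonotone step sizes.** Reddi et al. (2018) traced the linear regret of Adam to a preconditioner that can decrease. Chen et al. (2019) gave upper bounds containing the total oscillation of the step sizes. In Adam the decrease comes from forgetting old gradients. Here nothing is forgotten, and the oscillation comes from the shape of $\mathcal H$.

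**Fitting Kronecker products.** The function $f_M$ is the whitening objective of PSGD (Li, 2019). Liu et al. (2026) place it in a family of Bregman divergences. Our uniqueness argument uses geodesic convexity, as Wiesel (2012) did for covariance estimation. For two full factors, the fitting problem is also that of the doubly minimized Petz Rényi mutual information of order 2. Burri (2025) proved that each step of alternating minimization for it contracts Hilbert's projective metric by $1/2$. The same factor appears in Theorem 4.1, where we need a trace estimate along a whole increasing path. Testing a linear equation against $\operatorname{sgn}(a)|a|^{p-1}$ is a standard device from $L^p$ theory. The local tree structure of random regular hypergraphs is also standard.

## 7 Conclusion and Future Works

The variation constant determines the regret of AdaReg. Monotonicity is not necessary for a dimension-free bound, and convexity is not sufficient even for sublinear regret.

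These results concern exact AdaReg, which on a product cone may need all of $M_t$. They do not cover streaming approximations such as PSGD-Kron, and the lower bounds do not constrain other algorithms. For two full factors, our bound is no smaller than that of one-sided Shampoo. The exponents in Theorems 4.3(b) and 5.1 are not matched. Our Kronecker lower bounds use diagonal factors, so the order of $V$ for three or more full factors remains open.

## A Proof for the Exact Analysis

### A.1 Properties of $P$ and $\Phi$

For $M\succ0$, the sublevel sets of $f_M$ are compact in $\mathcal S^d_{++}$, so a minimizer exists. Suppose $M$ ranges over a compact subset of $\mathcal S_{++}^d$. Comparison with $H=I$ confines the minimizers to a compact convex subset of $\mathcal S^d_{++}$. There $f_M$ is uniformly strongly convex and $\nabla f_M$ is Lipschitz in $M$. Convex cones are therefore regular.

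Now let $\mathcal H$ be any regular cone. Optimizing over the scale of $H$ gives
$$P(cM)=\sqrt c\,P(M),\qquad \Phi(M)=\operatorname{Tr}P(M)=\tfrac12\min_{\mathcal H} f_M\ge\operatorname{Tr}M^{1/2}.\tag{2}$$
The last inequality compares $\mathcal H$ with $\mathcal S^d_+$. Evaluating each of $f_M$ and $f_{M'}$ at the minimizer of the other gives
$$\langle M'-M,P(M')^{-1}\rangle\le2\Phi(M')-2\Phi(M)\le\langle M'-M,P(M)^{-1}\rangle.\tag{3}$$
So $\Phi$ is increasing and concave, with $\nabla\Phi=\frac12P^{-1}$.

We use two standard facts (Bhatia, 2007). The map $A\mapsto A^q$ preserves the semidefinite order for $0\le q\le1$. The geometric mean $A\#B=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}$ preserves it in each argument.

We also need the following bound, for $A\succ0$ and symmetric $B$:
$$B\preceq\sqrt{\operatorname{Tr}(AB^2)}\;A^{-1/2}.\tag{4}$$
It holds because $\|A^{1/4}BA^{1/4}\|_F^2=\operatorname{Tr}((A^{1/2}B)^2)\le\|A^{1/2}B\|_F^2=\operatorname{Tr}(AB^2)$.

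### A.2 Proof of Theorem 3.3

**Upper bound.** Convexity of $L_t$ and nonexpansiveness of the projection give
$$L_t(x_t)-L_t(x^*)\le\frac{\|x_t-x^*\|_{P_t}^2-\|x_{t+1}-x^*\|_{P_t}^2}{2\eta}+\frac\eta2g_t^\top P_t^{-1}g_t .$$
By (3), the last terms sum to at most $\eta\Phi(M_T)$. By summation by parts, the first terms sum to at most
$$\frac{D^2}{2\eta}\Big(\rho(P_1)+\sum_{t=2}^T\rho(P_t-P_{t-1})\Big).$$
Apply Definition 3.2 to the chain $\delta M_1\preceq M_1\preceq\dots\preceq M_T$ and let $\delta\to0$. This bounds the bracket by $V(\mathcal H)\Phi(M_T)$.

**Lower bound.** Fix a chain $\epsilon I=M^0\preceq\dots\preceq M^J$ and interior points $y_1,\dots,y_J$ of $\mathcal X$. Put $y_0=y_{J+1}=0$ and $P^j=P(M^j)$. We construct loss sequences, indexed by $n\to\infty$, with $M_T\to M^J$ and
$$\mathrm{Reg}_T\to\frac1{2\eta}\sum_{j=1}^Jy_j^\top(P^j-P^{j-1})y_j+\eta\big(\Phi(M^J)-\Phi(\epsilon I)\big).\tag{5}$$
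After refining the chain and repeating the $y_j$, we may assume $M^{j+1}-M^j=w_jw_j^\top$. For $j=0,\dots,J$, play two phases.

- *Move:* play the gradient $P^j(y_j-y_{j+1})/(\eta n)$ for $n$ rounds.
- *Load* (if $j<J$): play $n$ consecutive pairs $w_j/\sqrt{2n},\ -w_j/\sqrt{2n}$.

All gradients have norm at most 1 for large $n$. The moves add only $O(1/n)$ to $M_t$ in total. So all $M_t$ lie in a fixed compact convex subset of $\mathcal S^d_{++}$, on which $M\mapsto P(M)^{-1}$ is Lipschitz.

First ignore the projections. Each step of a move is $(y_{j+1}-y_j)/n+O(n^{-2})$. Each pair in a load has net displacement $\eta(P_{t+1}^{-1}-P_t^{-1})g_t=O(n^{-3/2})$. The iterates thus follow the polygon $y_0,\dots,y_{J+1}$ within $O(n^{-1/2})$. This polygon lies in the interior of $\mathcal X$, so for large $n$ no projection is active.

The loss of the $j$-th move tends to
$$\tfrac1\eta\big\langle P^j(y_j-y_{j+1}),\tfrac12(y_j+y_{j+1})\big\rangle=\tfrac1{2\eta}\big(\|y_j\|^2_{P^j}-\|y_{j+1}\|^2_{P^j}\big).$$
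The loss of a pair is $\langle g_t,x_t-x_{t+1}\rangle=\eta g_t^\top P_t^{-1}g_t$. So the loss of the $j$-th load tends to
$$\frac\eta2\int_0^1w_j^\top P(M^j+\tau w_jw_j^\top)^{-1}w_j\,d\tau=\eta\big(\Phi(M^{j+1})-\Phi(M^j)\big).$$
Adding these limits proves (5).

The supremum of the sum in (5) over the $y_j$ is $D^2\sum_j\rho(P^j-P^{j-1})$. Finally, take an arbitrary chain, multiply it by a large $c$, and prepend $\epsilon I$. By (2), this does not decrease its ratio in Definition 3.2. Letting $c\to\infty$ makes $\Phi(\epsilon I)$ negligible and proves (b). ∎

### A.3 Proof of Lemma 3.4

Part (b) follows from the sublinearity of $\rho$.

For (a), put $S=\sum_j\rho(P'(M)[N_j])$. Go from $M$ to $(1+h)M$ by adding $hN_1,hN_2,\dots$ in turn, and then the remainder. The sum in Definition 3.2 along this chain is at least $hS+o(h)$.

Concatenate the copies of this chain scaled by $(1+h)^{-m},\dots,(1+h)^{-1}$. The result is a chain ending at $M$. Using (2) and letting $m\to\infty$,
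$$V(\mathcal H)\Phi(M)\ge(hS+o(h))\sum_{i\ge1}(1+h)^{-i/2}=\frac{hS+o(h)}{\sqrt{1+h}-1}.$$
The right side tends to $2S$ as $h\to0$. ∎

## B Proof for the Kronecker Upper Bounds

### B.1 The derivative of $P$

Let $\mathcal J_i$ be the space of symmetric matrices in the algebra defining $\mathcal H_i$. Together with $\alpha$ and $\beta$, it contains $\alpha\beta+\beta\alpha$ and $\alpha\beta\alpha$. It also contains every function of $\alpha$, since these are polynomials in $\alpha$.

We let $\mathcal J_i$ act on the $i$-th tensor factor of $\mathbb R^d$, so elements of different $\mathcal J_i$ commute. Traces are taken on $\mathbb R^d$. Put $\mathcal L=\mathcal J_1+\dots+\mathcal J_k$.

**Lemma B.1.** *A product cone is regular, and $P$ is smooth. For a positive definite $H\in\mathcal H$, put $Q=H^{-1/2}MH^{-1/2}$. Then $H=P(M)$ if and only if*
$$\operatorname{Tr}(Q\Gamma)=\operatorname{Tr}(H\Gamma)\quad\text{for all }\Gamma\in\mathcal L.\tag{6}$$
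*In that case, fix a direction $\dot M$ and put $N=H^{-1/2}\dot MH^{-1/2}$, $\nu=\operatorname{Tr}N$ and $s=\operatorname{Tr}H$. There are unique $\alpha_i\in\mathcal J_i$ such that, for all $\beta_i\in\mathcal J_i$,*
$$\operatorname{Tr}\Big(Q\Big[\Big(\sum_i\alpha_i\Big)\Big(\sum_i\beta_i\Big)+\sum_i\alpha_i\beta_i\Big]\Big)=\operatorname{Tr}\Big(N\sum_i\beta_i\Big).\tag{7}$$
*They satisfy $\operatorname{Tr}(H\alpha_i)=\nu/(k+1)$, and*
$$P'(M)[\dot M]=H^{1/2}\Big(\sum_i\alpha_i-cI\Big)H^{1/2},\qquad c=\frac{(k-1)\nu}{2(k+1)s}.\tag{8}$$

*Proof.* The map $\Gamma\mapsto H^{1/2}e^\Gamma H^{1/2}$ is a bijection from $\mathcal L$ onto the positive definite part of $\mathcal H$, as one checks factor by factor. It is smooth and has a smooth inverse. In this chart,
$$f_M=\operatorname{Tr}(Qe^{-\Gamma})+\operatorname{Tr}(He^\Gamma).$$
This function is strictly convex on every line through $0$. So any critical point $H$ is the unique minimizer, and (6) is the condition for criticality.

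The Hessian at $0$ is the positive definite form $\operatorname{Tr}((Q+H)\Gamma\Gamma')$. By the implicit function theorem, $P$ is smooth and $P'(M)[\dot M]=H^{1/2}\Gamma H^{1/2}$, where $\Gamma\in\mathcal L$ is the unique solution of
$$\operatorname{Tr}((Q+H)\Gamma\Gamma')=\operatorname{Tr}(N\Gamma')\quad\text{for all }\Gamma'\in\mathcal L.\tag{9}$$

The left side of (7) is an inner product on $\prod_i\mathcal J_i$, so (7) has a unique solution. Take $\beta_i=I$ and all other $\beta_j=0$. By (6), this gives $\sum_j\operatorname{Tr}(H\alpha_j)+\operatorname{Tr}(H\alpha_i)=\nu$ for each $i$. Hence $\operatorname{Tr}(H\alpha_i)=\nu/(k+1)$.

Applying (6) to $\alpha_i\beta_i+\beta_i\alpha_i$ gives $\operatorname{Tr}(H\alpha_i\beta_i)=\operatorname{Tr}(Q\alpha_i\beta_i)$. Since $H$ is a product, $\operatorname{Tr}(H\alpha_i\beta_j)=\operatorname{Tr}(H\alpha_i)\operatorname{Tr}(H\beta_j)/s$ for $i\ne j$. Thus, for $\Gamma'=\sum_i\beta_i$,
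$$\operatorname{Tr}\Big(H\Big(\sum_i\alpha_i\Big)\Gamma'\Big)=\sum_i\operatorname{Tr}(Q\alpha_i\beta_i)+2c\operatorname{Tr}(H\Gamma').$$
Together with (6) and (7), this shows that $\Gamma=\sum_i\alpha_i-cI$ solves (9). ∎

### B.2 A scalar inequality

**Lemma B.2.** *Let $0\le\theta\le1$, $p=1+\theta$ and $\phi(a)=\operatorname{sgn}(a)|a|^\theta$. The inequality*
$$\Big(\sum_ia_i\Big)\Big(\sum_i\phi(a_i)\Big)+\sum_i|a_i|^p\ge\kappa\sum_i|a_i|^p\qquad(a\in\mathbb R^k)$$
*holds with $\kappa=1$ if $k=2$ or $\theta=1$. It holds with $\kappa=1-\theta^\theta$ if $k=3$ and $0<\theta<1$.*

*Proof.* The first product is a square when $\theta=1$. It is nonnegative when $k=2$, because $\phi$ is odd and nondecreasing.

Let $k=3$. The product is nonnegative if all $a_i$ have the same sign. Otherwise we may assume by symmetry that $a=(x,-y,-z)$ with $x,y,z\ge0$. If $x\le y+z$, then $x^\theta\le y^\theta+z^\theta$, and the product is again nonnegative.

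If $x>y+z$, rescale so that $x=1$. Then
$$(1-y-z)(1-y^\theta-z^\theta)\ge-(1-y)y^\theta\ge-\theta^\theta,$$
since $(1-y)y^\theta$ is largest at $y=\theta/(1+\theta)$. The claim follows from $\sum_i|a_i|^p\ge1$. ∎

Consider a path as in Lemma 3.4(b), and write $\Phi_J=\Phi(M^J)$. Along it $N\succeq0$, and $\nu=2\dot s$ by (3). Therefore $s\le\Phi_J$ and $\int\nu\le2\Phi_J$.

Each matrix $H^{1/2}(\alpha_i)_+H^{1/2}$ belongs to $\mathcal H$, so (8) gives
$$\rho(\dot H)\le\sum_i\operatorname{Tr}(H(\alpha_i)_+).\tag{10}$$
The $\alpha_i$ commute with each other, even when the factors are full matrix algebras. Lemma B.2 therefore holds for them in the semidefinite order. Taking $\beta_i=\phi(\alpha_i)$ in (7) and using (6), we obtain
$$\kappa\sum_i\operatorname{Tr}(H|\alpha_i|^p)\le\sum_i\operatorname{Tr}(N|\phi(\alpha_i)|).\tag{11}$$

### B.3 Upper bound in Theorem 4.1

With $k=2$ and $\theta=0$, (11) gives $\sum_i\operatorname{Tr}(H|\alpha_i|)\le2\nu$. Lemma B.1 gives $\sum_i\operatorname{Tr}(H\alpha_i)=2\nu/3$. By (10),
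$$\rho(\dot H)\le\tfrac12\big(2\nu+\tfrac23\nu\big)=\tfrac43\nu .$$
Integrating gives $V(\mathcal H)\le8/3$. ∎

### B.4 Upper bounds in Theorem 4.3

Write $H=sA$ with $A=A_1\cdots A_k$, where $A_i\in\mathcal H_i$ has trace one as an $n_i\times n_i$ matrix. Let $0<\theta\le1$, and put
$$\lambda=\frac{2\theta}p\le1,\qquad \mathcal E=\frac1s\sum_i\operatorname{Tr}(H|\alpha_i|^p),\qquad w=\max_i\operatorname{Tr}(NA_i^{-1/2}).$$

**A pointwise bound.** Applying (4) on the $i$-th factor gives $|\alpha_i|^{p/2}\preceq\sqrt{\mathcal E}A_i^{-1/2}$. Hölder's inequality in an eigenbasis of $\alpha_i$ then gives
$$\operatorname{Tr}(N|\alpha_i|^\theta)\le\nu^{1-\lambda}\big(\operatorname{Tr}(N|\alpha_i|^{p/2})\big)^\lambda\le\nu^{1-\lambda}w^\lambda\mathcal E^{\theta/p}.$$
Substituting into (11) yields $s\mathcal E^{1/p}\le k\kappa^{-1}\nu^{1-\lambda}w^\lambda$. By Jensen's inequality, $\operatorname{Tr}(H|\alpha_i|)\le s\mathcal E^{1/p}$. So (10) gives
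$$\rho(\dot H)\le k^2\kappa^{-1}\nu^{1-\lambda}w^\lambda.\tag{12}$$

**Integrating $w$.** Let $B=A^{-1}\sum_jA_j^{-1}$. Taking $\Gamma=\sum_jA_j^{-1}$ in (6) gives
$$\langle M,B\rangle=s^2\sum_jn_j\le kds^2,\qquad\text{hence}\qquad B\preceq kds^2M^{-1}.$$

Put $q=\frac{2k+1}{2k+2}$, so that $k(1-q)=q-\frac12$. Suppose $a_1,\dots,a_k>0$ have product $a$ and minimum $m$. Then $a^{1-q}\ge m^{q-1/2}$, and therefore $a^{-1}m^{-1/2}\le(am)^{-q}$. Applying this to the joint eigenvalues of the $A_j$,
$$A^{-1}A_i^{-1/2}\preceq B^q\preceq kd\,s^{2q}M^{-q}.$$
Since $\operatorname{Tr}(NA_i^{-1/2})=s^{-1}\langle\dot M,A^{-1}A_i^{-1/2}\rangle$, it follows that
$$w\le kd\,\Phi_J^{2q-1}\langle\dot M,M^{-q}\rangle=\frac{kd\,\Phi_J^{2q-1}}{1-q}\,\frac{\mathrm d}{\mathrm d\tau}\operatorname{Tr}M^{1-q}.$$
By (2), $M\preceq\Phi_J^2I$ along the path. So $\operatorname{Tr}M^{1-q}\le d\,\Phi_J^{2-2q}$, and $\int w\le2k(k+1)d^2\Phi_J$.

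**Conclusion.** Integrating (12) with Hölder's inequality,
$$V(\mathcal H)\le2k^2\kappa^{-1}\big(k(k+1)d^2\big)^\lambda .$$
The choice $\theta=1$ gives the bound in (b).

For $k=3$ and $d\ge16$, take $\theta=1/\log d$. Then $\lambda\le2/\log d$, so $(12d^2)^\lambda=O(1)$. Also $\kappa=1-\theta^\theta\ge\frac12\theta\log(1/\theta)$. This gives the bound in (a). ∎

### B.5 Proof of Corollary 4.2

Let $\mathcal R=\mathbb E\sum_t(L(x_t)-L(x^*))$ and $\bar M=\mathbb E\sum_t\nabla L(x_t)\nabla L(x_t)^\top$. Theorem 4.1 with $D\le2R$, together with the concavity and monotonicity of $\Phi$, gives
$$\mathcal R\le\tfrac{8R}{\sqrt3}\,\Phi(\bar M+T\Sigma+\epsilon I).$$
Given three products $A_j\otimes B_j$ with trace-one factors, the product of the averaged factors dominates each $\frac19A_j\otimes B_j$. Hence $\Phi(X_1+X_2+X_3)^2\le9\sum_j\Phi(X_j)^2$ for $X_j\succeq0$.

Smoothness gives $\|\nabla L(x)\|^2_{(H^*)^{-1}}\le2(L(x)-L(x^*))$, so $\Phi(\bar M)^2\le2\mathcal R\operatorname{Tr}H^*$. Therefore
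$$\mathcal R^2\le192R^2\big(2\mathcal R\operatorname{Tr}H^*+T\Phi(\Sigma)^2+d^2\epsilon\big).$$
Solve this inequality for $\mathcal R$, divide by $T$, and use the convexity of $L$. ∎

## C Proof for the Kronecker Lower Bounds

### C.1 Reduction to hypergraphs

Let $\mathcal H=\mathcal D_{n,k}$ and $d=n^k$. Then $\|\cdot\|_{\mathcal H}=\|\cdot\|_\infty$, and $\rho(\Delta)=\operatorname{Tr}\Delta_+$ for diagonal $\Delta$.

Take $k$ disjoint parts of $n$ vertices each. A coordinate $z$ of $\mathbb R^d$ consists of one vertex from each part. A tuple $(\alpha_1,\dots,\alpha_k)$ is a real function $\alpha$ on the vertices.

Let $E$ be a multiset of $rn$ coordinates, called edges, that covers each vertex exactly $r$ times. For $e\in E$, let $N_e$ be the diagonal matrix whose only nonzero entry is $d/(rn)$, at coordinate $e$. By (6), the matrix
$$M=(1-\delta)\sum_eN_e+\delta I$$
has $P(M)=I$ and $\Phi(M)=d$.

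Apply Lemma 3.4(a) to the pieces $(1-\delta)N_e$ and let $\delta\to0$. The system (7) for the piece $e$ converges to
$$(2rI+W)\alpha^e=\mathbf 1_e .$$
Here $\mathbf 1_e$ indicates the vertices of $e$. The matrix $W$ has zero diagonal, and $W_{uv}$ counts the edges containing both $u$ and $v$. Since $rI+W$ is a Gram matrix, the limiting system is nonsingular, and the solutions converge.

The mean of $\alpha^e$ on each part is $\bar\alpha=1/((k+1)rn)$, and $c=(k-1)\bar\alpha/2$ in (8). With $z$ a uniformly random coordinate, we obtain
$$V(\mathcal H)\ge2\sum_{e\in E}\mathbb E_z(\Gamma^e_z)_+,\qquad\Gamma_z^e=\sum_{v\in z}\alpha_v^e-c.\tag{13}$$
Conditionally on $v\in z$, the mean of $\Gamma_z^e$ is at least $\alpha^e_v$. Apply Jensen's inequality, average over the parts, and use $\sum_v\alpha_v^e>0$. This gives
$$\mathbb E_z(\Gamma_z^e)_+\ge\frac1{kn}\sum_v(\alpha_v^e)_+\ge\frac{\|\alpha^e\|_1}{2kn}.\tag{14}$$

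### C.2 Tree-like neighborhoods

The *level* of a vertex is its distance from $e$, with the vertices of $e$ at level $0$. Explore, breadth first from $e$, all edges through vertices of level less than $m$. Call $e$ *good* if each new edge brings $k-1$ unseen vertices. The exploration sees at most $K=(rk)^{m+1}$ vertices.

Choose $E$ as the union of $r$ independent uniform perfect matchings, with $n>K$. Until a vertex repeats, each revealed endpoint is uniform among at least $n-K$ vertices, of which at most $K$ have been seen. So an edge fails to be good with probability at most $K^2/(n-K)$.

Fix $E$ in which the fraction of edges that are not good is at most this number. If $n\ge3K^2$, at least half of the edges are good. Then (13) and (14) give
$$V(\mathcal H)\ge\frac r{2k}\min_{e\text{ good}}\|\alpha^e\|_1.\tag{15}$$

For a good edge, define $\beta_v=(-1)^\ell b_\ell$ on level $\ell<m$, and $\beta_v=0$ elsewhere. Take $b_0>0$, and put $b_{-1}=-b_0$ and $b_m=b_{m+1}=0$. On level $\ell\le m$, the vector $(2rI+W)\beta$ equals $(-1)^\ell R_\ell$, where
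$$R_\ell=(2r+k-2)b_\ell-b_{\ell-1}-(r-1)(k-1)b_{\ell+1}.$$
It vanishes elsewhere. Since $kb_0=\langle\mathbf 1_e,\beta\rangle=\langle\alpha^e,(2rI+W)\beta\rangle$, we get
$$\|\alpha^e\|_1\ge\frac{kb_0}{\max_\ell|R_\ell|}.\tag{16}$$

### C.3 Lower bounds in Theorem 4.3

**Three factors.** Take $r=m\ge2$ and $b_\ell=m-\ell$. Then $R_0=6m-2$ and $R_m=-1$. For $0<\ell<m$, we have $R_\ell=2b_\ell+2m-3\in[0,4m]$.

So (16) gives $\|\alpha^e\|_1\ge1/2$, and (15) gives $V\ge m/12$. The condition $n\ge3(3m)^{2m+2}$ allows $m=\Omega(\log n/\log\log n)$.

**Four or more factors.** Take $r=5$ and $b_0=1$. Define $b_1,\dots,b_{m-1}$ by
$$4(k-1)b_{\ell+1}=(k+8)b_\ell-b_{\ell-1}.$$
The characteristic polynomial $\chi(x)=4(k-1)x^2-(k+8)x+1$ has discriminant $k^2+80$. Its roots are thus distinct and positive, with product less than 1. Since $\chi(1)=3k-11>0$, both lie in $(0,1)$. Let $\gamma$ be the larger root.

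Only $R_{m-1}$ and $R_m$ can be nonzero, and both are $O_k(\gamma^m)$. By (15) and (16), $V=\Omega_k(\gamma^{-m})$. The condition $n\ge3(5k)^{2m+2}$ allows $m=\Omega_k(\log n)$. ∎

### C.4 Sharpness in Theorem 4.1

For $k=2$, $W/r$ is the transition matrix of the simple random walk. Let $\mu_j$ be its law after $j$ steps from a uniform endpoint of $e$. The Neumann series gives
$$r\alpha^e=\sum_{j\ge0}(-\tfrac12)^j\mu_j,\qquad\|\alpha^e\|_1\le2/r .$$
Let $e$ be good, and let $S$ be the set of vertices of even level less than $m$. With probability at least $1-m/r$, each of the first $m$ steps increases the level. Hence
$$r\sum_{v\in S}\alpha_v^e=\tfrac43+O(m/r+2^{-m}).$$

Now restrict the expectation in (13) to coordinates that meet $S$. The coefficient of $\alpha^e_v$ is then $1/n$ for $v\in S$, and at most $K/n^2$ otherwise. Since $c=O(1/n)$,
$$\mathbb E_z(\Gamma^e_z)_+\ge\mathbb E_z\big[\Gamma_z^e\,\mathbf 1\{z\cap S\ne\emptyset\}\big]=\frac1n\sum_{v\in S}\alpha^e_v+O(K/n^2).$$
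For fixed $r$ and $m$, there are $(1-o(1))rn$ good edges. So (13) gives
$$\liminf_{n\to\infty}V(\mathcal D_{n,2})\ge\tfrac83-O(m/r+2^{-m}).$$
Let $r\to\infty$ and then $m\to\infty$. ∎

## D Proof for Convex Preconditioner Sets

### D.1 Proof of Theorem 5.1

A positive definite $H\in\mathcal T_d$ equals $P(M)$ exactly when $Z=H^{-1}MH^{-1}$ agrees with $I$ on the tridiagonal band. The implicit function theorem shows that $P$ is smooth. The derivative $\Delta=P'(M)[\dot M]$ is the tridiagonal matrix with
$$H^{-1}\Delta Z+Z\Delta H^{-1}=H^{-1}\dot MH^{-1}\quad\text{on the band}.\tag{17}$$
Write $b_i=\Delta_{i,i+1}$, with $b_0=b_d=0$.

**Lower bound.** Let $\varphi=\pi/(2d)$ and $C^\pm_{ij}=\cos((\frac\pi2\mp\varphi)(i-j))$. These are Gram matrices of unit vectors in the plane. Their entries at distances $0,1,2$ from the diagonal are $1,\ \pm\sin\varphi,\ -\cos2\varphi$. Therefore
$$M=\tfrac{1-\delta}2(C^++C^-)+\delta I$$
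has $P(M)=I$ and $\Phi(M)=d$.

Take $\dot M=\frac{1-\delta}2C^+\preceq M$. As $\delta\to0$, (17) becomes
$$\Delta_{ii}=\tfrac14,\qquad2b_i-\cos(2\varphi)(b_{i-1}+b_{i+1})=\tfrac12\sin\varphi\quad(1\le i<d).$$
The matrix $U$ of the second system is positive definite. It has the eigenvector $u_i=\sin(2\varphi i)$ with eigenvalue $2\sin^22\varphi$. Moreover $\|u\|_2^2=d/2$ and $\sum_iu_i=\cot\varphi$. By Cauchy–Schwarz,
$$\sum_ib_i=\frac{\sin\varphi}2\,\mathbf 1^\top U^{-1}\mathbf 1\ge\frac{\sin\varphi}2\cdot\frac{\cot^2\varphi}{d\sin^22\varphi}=\frac1{8d\sin^3\varphi}\ge\frac{d^2}{\pi^3}.$$
By (1), $\|\mathbf 1\|_{\mathcal T_d}^2\le2$. So $\rho(\Delta)\ge\frac12\mathbf 1^\top\Delta\mathbf 1\ge\sum_ib_i$. Lemma 3.4(a) gives $V\ge2d/\pi^3\ge d/16$.

**Upper bound.** Follow a path as in Lemma 3.4(b), and put $\Phi_J=\Phi(M^J)$. Let $\mathcal E=\operatorname{Tr}(H^{-1}\Delta Z\Delta)$ and $r_i=\sqrt{(\Delta Z\Delta)_{ii}}$. Since $Z\succeq0$ agrees with $I$ on the band,
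$$r_i^2=\Delta_{ii}^2+b_{i-1}^2+b_i^2+2b_{i-1}b_iZ_{i-1,i+1}\ge\Delta_{ii}^2+(|b_i|-|b_{i-1}|)^2 .$$
Hence $|\Delta_{ii}|\le r_i$. Telescoping from both ends gives $2|b_i|\le\sum_jr_j$.

By (1), $\mathcal E\ge\frac12\sum_ir_i^2/H_{ii}$. Cauchy–Schwarz now gives
$$\rho(\Delta)\le\sum_{i,j}|\Delta_{ij}|\le d\sum_ir_i\le d\sqrt{2\Phi_J\mathcal E}.\tag{18}$$

Let $Q,N,\Gamma$ be the matrices $M,\dot M,\Delta$ multiplied on both sides by $H^{-1/2}$. Then $\mathcal E=\operatorname{Tr}(Q\Gamma^2)$. Pairing (17) with $\Delta$ gives $2\mathcal E=\operatorname{Tr}(N\Gamma)$. By (4),
$$2\sqrt{\mathcal E}\le\operatorname{Tr}(NQ^{-1/2})=\langle\dot M,(H\#M)^{-1}\rangle .$$
Since $\operatorname{Tr}Z=d$, we have $M=HZH\preceq dH^2$. So $H\succeq(M/d)^{1/2}$, and $H\#M\succeq d^{-1/4}M^{3/4}$. Integrating, and then using Cauchy–Schwarz and (2),
$$\int\sqrt{\mathcal E}\le2d^{1/4}\operatorname{Tr}\big((M^J)^{1/4}\big)\le2d^{3/4}\sqrt{\Phi_J}.$$
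With (18), this gives $V\le2\sqrt2\,d^{7/4}$. ∎

### D.2 Proof of Theorem 5.2

We prescribe an oscillating path of preconditioners, find gradients that produce it, and then choose their signs.

**The path.** Let $\omega\in(0,1]$ be a small constant. For large $s$, let $H(s)\in\mathcal H$ have parameters
$$u=\sqrt s,\qquad y=3+\sin\omega s,\qquad z=s/y .$$
Put $\mu=\epsilon[(s-z)^{-2}-(s+z)^{-2}]>0$, and define
$$m_2=(s+u)^2\Big(1+\frac{2\mu u}y\Big),\qquad m_3=(s+y)^2\Big(1-\frac{\mu u^2}{y^2}\Big),$$
$$m_1=s^2\Big(3-\frac{2\mu u}y+\frac{\mu u^2}{y^2}-\frac\epsilon{(s+z)^2}-\frac\epsilon{(s-z)^2}\Big).$$
Let $M\succ0$ have diagonal $(m_1,m_2,m_3,\epsilon,\epsilon)$. These four formulas say that the Lagrangian $f_M+\mu(u^2/y-z)$ is stationary at $H(s)$ in the variables $z,u,y,s$. The Lagrangian is convex on $y>0$, and the constraint $u^2/y\le z$ is active. So $H(s)$ is a local minimizer of a convex problem, and $P(M)=H(s)$.

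**The gradients.** We have $\mu=\epsilon\psi(y)/s^2$ for a fixed smooth function $\psi$ on $[2,4]$. As $s\to\infty$, it follows that
$$\frac{(m_1,m_2,m_3)}{s^2}\to(3,1,1),\qquad\frac{(m_1',m_2',m_3')}{2s}=(3,1,1)+O((1+\epsilon)\omega)+o(1),$$
with an absolute implied constant.

Put $s_t=\sqrt t$. For $\omega$ small and $t_0$ large, the increments $\delta_{t,i}=m_i(s_t)-m_i(s_{t-1})$ lie in $[\frac14,4]$ for all $t>t_0$. For $t\le t_0$, put $\delta_{t,i}=(m_i(s_{t_0})-\epsilon)/t_0\in[0,4]$. Play
$$g_t=\big(\pm\sqrt{\delta_{t,1}},\ \sqrt{\delta_{t,2}},\ \sqrt{\delta_{t,3}},\ 0,\ 0\big).$$
For any choice of signs, $P_t=H(s_t)$ for all $t\ge t_0$.

**The signs.** Write $x_t=\xi_t(e_1+e_4)$ and $h(s)=2s+s/y$. The update replaces $\xi_t$ by $\xi_t-\eta g_{t,1}/h(s_t)$ and clips it to $[-1,1]$. For $t>t_0$, the step before clipping has length between $\eta/(5s_t)$ and $\eta/s_t$.

Let $a=\min(1,\eta)/4$ and $\zeta(s)=a(1-\cos\omega s)\in[0,\frac12]$. Choose each sign so that $\xi_t$ steps toward $\zeta(s_t)$. The target moves by at most $\eta/(8s_t)$ per round. So the error $\varepsilon_t=|\xi_t-\zeta(s_t)|$ satisfies
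$$\varepsilon_{t+1}\le\max\Big(\varepsilon_t-\frac{3\eta}{40s_t},\ \frac{9\eta}{8s_t}\Big).$$
Since $1/s_t\to0$ and $\sum_t1/s_t=\infty$, we get $\varepsilon_t\to0$. In particular, clipping eventually stops.

**The regret.** Once clipping stops, $g_{t,1}\xi_t\ge h(s_t)(\xi_t^2-\xi_{t+1}^2)/(2\eta)$. Summation by parts gives
$$\mathrm{Reg}_T\ge\frac1{2\eta}\sum_{t_0<t\le T}\xi_t^2\big(h(s_t)-h(s_{t-1})\big)-O(\sqrt T).$$
Here $h'(s)=-s\omega\cos(\omega s)/y^2+O(1)$, so $h$ has total variation $O(T)$ on $[s_{t_0},\sqrt T]$. Replacing $\xi_t^2$ by $\zeta(s)^2$ on each interval $[s_{t-1},s_t]$ therefore costs $o(T)$. Thus
$$\mathrm{Reg}_T\ge\frac{a^2\omega}{2\eta}\int_0^{\sqrt T}sF(\omega s)\,ds-o(T),\qquad F(\vartheta)=-\frac{\cos\vartheta\,(1-\cos\vartheta)^2}{(3+\sin\vartheta)^2}.$$
The odd powers of $\cos\vartheta$ cancel under $\vartheta\mapsto\pi-\vartheta$. So $F$ has the same mean as $2\cos^2\vartheta/(3+\sin\vartheta)^2$, and this mean is at least $1/16$. We conclude that
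$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_T}T\ge\frac{a^2\omega}{64\eta}>0 .\qquad∎$$
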